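\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Asynch-RB: The Subsample Size Determines the Parallel Complexity of Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic boosting fits each tree to a random subsample. Experiments suggest that such trees can be trained asynchronously, while known lower bounds say that boosting cannot be parallelized efficiently. We show that the subsample size decides between these views. Suppose that a black-box tree builder reads $m$ examples and has average advantage $\gamma$. We give an algorithm, asynch-RB, that has no barrier and needs no bound on the delays. With $P\ll 1/(m\gamma^2)$ workers it reaches error $\eps$ with $(2+o(1))\gamma^{-2}\ln(1/\eps)$ trees, which is the serial bound. With $P\ge 1/(m\gamma^2)$ workers it needs $O(m\ln(1/\eps))$ rounds, however small $\gamma$ is. With many more workers, up to $e^m$, its error after $R$ rounds is $P^{-(1+o(1))R/m}$. The first and last of these rates are optimal, including the leading constants, among all black-box boosters, synchronous or not.
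\end{abstract}

\begin{IEEEkeywords}
boosting, asynchronous parallel, subsampling, parallel complexity, lower bounds
\end{IEEEkeywords}

\section{Introduction}

Boosted trees are accurate but slow to train, because each tree is fitted to the errors of its predecessors. Cheng, Xia, Li and Zhang \cite{cheng} asked whether this order has to be respected. In their algorithm, asynch-SGBDT, workers fit trees to subsamples of outdated targets, and a server adds the trees as they arrive. They argued, partly from experiments, that a small sampling rate lets the method use many workers.

Later theory points the other way. Suppose that a weak learner has advantage $\gamma$ and uses a class of VC dimension $d$. Then boosting needs $\Omega(\gamma^{-2})$ rounds in the worst case, unless it makes $e^{\Omega(d)}$ calls \cite{karbasi,lyu,dacunha}.

The learners in these lower bounds may inspect a whole distribution. A builder in stochastic boosting sees only $m$ sampled rows. We determine what this restriction is worth. Let $\eps^*$ be the best worst-case error of a booster that has $P$ workers and $R$ rounds. For every $\eta\in(0,1)$ there is a constant $C$ such that, when $\gamma\le 1/(m+1)$ and $P\le e^m$,
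\begin{equation}\label{headline}
\tfrac12\,(eP)^{-R/m}\ \le\ \eps^*\ \le\ \tfrac12\,(\gamma^{C}P)^{-(1-\eta)R/m}.
\end{equation}
Thus the advantage decides how many workers are needed, and the subsample size decides how many rounds are needed. The upper bound is attained without synchronization.

Our contributions are as follows. (1) We propose asynchronous retracted boosting (asynch-RB), in which one extra line search bounds the total staleness by the total decrease of the loss. (2) We prove linear speedup up to $1/(m\gamma^2)$ workers, and a round bound that does not depend on $\gamma$. (3) We prove lower bounds that identify the exact error exponent both for few workers and for many workers.

\section{Related Works and the Problem Left Open}

Subsampling was brought into gradient boosting by Friedman \cite{friedman}. The analysis of asynch-SGBDT \cite{cheng} follows Hogwild \cite{hogwild}. It assumes a strongly convex loss, bounded delays, and trees that nearly reproduce the gradient. Alafate and Freund \cite{alafate} give an asynchronous booster in which the workers share the search for the next weak rule.

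Serial boosting takes $\Theta(\gamma^{-2}\ln(1/\eps))$ calls \cite{freund,adaboost}. Its parallel complexity was studied by Long and Servedio \cite{long}, Karbasi and Larsen \cite{karbasi}, and Lyu, Wu and Yang \cite{lyu}. The last paper reuses bagged hypotheses over several boosting steps. Prairie and Tan \cite{prairie} need far fewer calls when the concept class is closed under XOR. We assume nothing about the concept class.

The closest work is by da Cunha, H\o gsgaard and Larsen \cite{dacunha}. They establish the trade-off $R\ln P\approx d\gamma^{-2}\ln n$ for $n$ training examples, using subsamples of size $\Theta(d/\gamma^2)$. They observe that a large Kullback--Leibler (KL) divergence between old and current weights implies either progress or an earlier step that can be profitably undone. Our retraction is a line-search form of this observation. Their argument appears adaptable to an $O(m\ln n)$ round bound for learners that succeed with constant probability. However, it uses barriers, loses constant factors, and does not cover builders that are good only on average.

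We also borrow the relation between line search and entropy projection \cite{kivinen}, the practice of summing delays worker by worker \cite{mishchenko}, and the idea of freezing examples whose score has moved far \cite{martingale}. Our lower bounds adapt the nested hidden sets of \cite{karbasi} and the biased coins of \cite{freund,lyu}.

\textbf{Problem: How far can boosting on subsamples be parallelized?} We ask for the optimal error as a function of $m$, $\gamma$, $P$ and $R$, and whether barriers are needed to reach it.

\section{Background}

\subsection{Losses and Sampling}

The training set is $(x_i,y_i)_{i\le n}$, with $x_i\in\cX$ and $y_i\in\{\pm1\}$. For $F:\cX\to\mathbb R$ write $F_i=F(x_i)$. We use two pairs of a convex loss $L$ and a sampling law $\cS(F)$.

\subsubsection{Logistic loss with Bernoulli sampling}
Let $L(F)=\frac1n\sum_i\ell(y_iF_i)$ with $\ell(z)=\ln(1+e^{-z})$. Let $w_i(F)=|\ell'(y_iF_i)|$ and fix $\rho\in(0,1]$. Under $\cS(F)$, row $i$ is kept independently with probability $\rho w_i(F)$. Put $m=\rho n$. This is the sampler of \cite{cheng} with rates proportional to the gradients. The importance-weighted gradient of a kept row is $-y_i/\rho$, so the kept rows determine the builder's input.

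\subsubsection{Exponential loss with resampling}
Let
\[
Z(F)=\frac1n\sum_i e^{-y_iF_i},\qquad D_F(i)=\frac{e^{-y_iF_i}}{nZ(F)},
\]
and $L=\ln Z$. Here $\cS(F)=D_F^m$ is the law of $m$ independent draws from $D_F$.

\subsection{Tree Builders}

A \emph{builder} $W$ maps a subsample and fresh random coins to a function $h:\cX\to[-1,1]$. We call $h$ a tree, whatever its form. Its advantage under $D$ is $\adv_D(h)=\E_D[y\,h(x)]$. The builder is \emph{$(m,\gamma)$-weak} if, for every distribution $D$ on correctly labelled examples,
\begin{equation}\label{weak}
\E_{S\sim D^m}\,|\adv_D(W(S))|\ \ge\ \gamma .
\end{equation}
A learner that has advantage $\gamma$ with probability $\delta$ is $(m,\delta\gamma)$-weak.

The size $m$ can be far below $\gamma^{-2}$. For unit vectors separated through the origin with margin $\nu$, the rule $h(x)=y_1\langle x_1,x\rangle$ has mean advantage $\|\E_D[yx]\|^2\ge\nu^2$. It is therefore $(1,\nu^2)$-weak.

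\subsection{Parallel Models}

\subsubsection{Parameter server}
Each of $P$ workers holds a snapshot of the model and builds one tree at a time. A schedule is \emph{admissible} if the next worker to finish depends only on what the server has already received and on outside randomness. It may not depend on the subsamples or coins of unfinished jobs. Delays may be unbounded, and some workers may stop forever.

The $t$-th tree to arrive is $h_t$, and its snapshot is $F_{k(t)}$. (Subscripts $t$ and $k(t)$ index models rather than rows.) We write $\E_t$ for expectation given the earlier trees and the schedule up to arrival $t$. Under $\E_t$, the subsample behind $h_t$ has law $\cS(F_{k(t)})$.

\subsubsection{Rounds}
A \emph{task} consists of a finite set $\cX$, a distribution on it, a labelling $c:\cX\to\{\pm1\}$, and an $(m,\gamma)$-weak builder for $c$. A booster receives $n$ independent labelled examples, where $n$ is arbitrary but is fixed before the task. In each of $R$ rounds it submits at most $P$ lists of $m$ training examples and receives the trees. It may choose the lists in any way, and it may output any classifier.

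We define $\eps^*=\eps^*(m,\gamma,P,R)$ as the infimum over boosters of the supremum over tasks of the expected test error. As in \cite{karbasi,lyu,dacunha}, the server's own computation is not charged.

\section{Main Idea: Staleness Is Bounded by Progress}

A model can move a long way while its loss hardly changes, and such movement makes unfinished trees useless. The server can remove it. When $h_t$ arrives, the server first \emph{retracts} towards the sender's snapshot:
\begin{equation}\label{retract}
G_t\in\arg\min\{L(G):G\in[F_{k(t)},F_{t-1}]\},
\end{equation}
where the brackets denote a line segment. It then uses $h_t$ to form a model $F_t$ with $L(F_t)\le L(G_t)$. The loss never increases. Put
\[
\Delta_t=L(F_{k(t)})-L(G_t)\ge0 .
\]

\begin{lemma}\label{budget}
For both pairs of Section III-A and every schedule,
\begin{align}
\KL\big(\cS(G_t)\,\|\,\cS(F_{k(t)})\big)&\le m\Delta_t,\label{kl}\\
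\sum_{t\le T}\Delta_t&\le P\,\big(L(F_0)-L(F_T)\big).\label{sum}
\end{align}
\end{lemma}

\begin{proof}
Write $F=F_{k(t)}$ and $G=G_t$, and let
\[
B=L(F)-L(G)-\langle\nabla L(G),F-G\rangle .
\]
By \eqref{retract} the inner product is nonnegative, so $B\le\Delta_t$.

For the exponential loss we have $\nabla_iL(G)=-y_iD_G(i)$ and
\[
\ln\frac{D_G(i)}{D_F(i)}=L(F)-L(G)+y_i(F_i-G_i).
\]
Hence $\KL(D_G\|D_F)=B$, and $m$ draws give $mB$.

For the logistic loss put $z=y_iF_i$, $z'=y_iG_i$, $w=w_i(F)$ and $w'=w_i(G)$. Since $1-w=e^{-\ell(z)}$ and $w=e^{-z-\ell(z)}$,
\[
\KL(\mathrm{Ber}(w')\|\mathrm{Ber}(w))=\ell(z)-\ell(z')+w'(z-z').
\]
These terms sum to $nB$. By joint convexity of KL, multiplying both probabilities by $\rho$ multiplies the divergence by at most $\rho$. This proves \eqref{kl}.

Finally, $\Delta_t\le L(F_{k(t)})-L(F_t)$. A worker receives $F_t$ as its next snapshot, so these bounds telescope over the arrivals of that worker. Summing over the workers gives \eqref{sum}.
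\end{proof}

\textbf{Meaning.} The left side of \eqref{kl} compares the subsample that was used with the subsample that a serial algorithm would draw now. Its total over a run is at most $mP$ times the decrease of the loss, however many trees are built.

\section{Asynch-RB and its Analyses}

\subsection{Asynch-RB}

Algorithm \ref{alg} describes the method. The server does not need to know $\gamma$ or the delays.

\begin{algorithm}[t]
\caption{Asynch-RB}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} training set, builder $W$, number of trees $T$.
\STATE \textbf{Output:} the model $F_T$.
\STATE \textbf{For Server:} send $F_0=0$ to every worker.
\FOR{$t=1,\dots,T$}
\STATE 1. Receive $h_t$, built from the snapshot $F_{k(t)}$.
\STATE 2. Retract: compute $G_t$ by \eqref{retract}.
\STATE 3. Update: form $F_t$ from $G_t$ and $h_t$, with $L(F_t)\le L(G_t)$.
\STATE 4. Send $F_t$ to the worker that built $h_t$.
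\ENDFOR
\STATE \textbf{For Worker:} on receiving $F$, draw $S\sim\cS(F)$ and return $W(S)$.
\end{algorithmic}
\end{algorithm}

For the exponential loss we use the following update, with a gate width $b\in[4,\infty]$:
\begin{equation}\label{update}
\begin{aligned}
\tilde h_t(x)&=h_t(x)\,\mathbf 1\{|G_t(x)-F_{k(t)}(x)|\le b\},\\
F_t&=G_t+\alpha_t\tilde h_t,\qquad \alpha_t=\adv_{D_{G_t}}(\tilde h_t).
\end{aligned}
\end{equation}
For $b=\infty$ the model is an ordinary weighted forest. For finite $b$, a tree is switched off wherever the model has moved far from its snapshot. In both cases $F_T(x)$ is computed from $h_1(x),\dots,h_T(x)$ in $O(T)$ operations. Convexity of $z\mapsto e^{-\alpha z}$ on $[-1,1]$, followed by a power series expansion, gives
\begin{equation}\label{step}
\frac{Z(F_t)}{Z(G_t)}\le\cosh\alpha_t-\alpha_t\sinh\alpha_t\le1-\frac{\alpha_t^2}{2}.
\end{equation}

\subsection{Convergence Analysis of Asynch-RB}

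\subsubsection{Special Case}
We begin with the setting of \cite{cheng}, logistic loss with Bernoulli sampling. Here we assume nothing about the quality of the trees.

Call a builder \emph{$J$-local} if its coins first select a partition of $\cX$ into $J$ cells, and it then grows a subtree in each cell from the rows sampled in that cell. Every builder is $1$-local. Let the server update each cell from $G_t$, the training set and that cell's subtree, by any rule that does not increase the cell's loss. A line search qualifies, and so do safeguarded Newton steps on the leaves.

Fix $g>0$, and call a subtree \emph{useful} if its update lowers $L$ by at least $g/J$.

\begin{proposition}\label{special}
Let $p_t$ be the expected fraction of useful subtrees in a tree built from a fresh subsample $S\sim\cS(G_t)$. Under every admissible schedule,
\[
\frac1T\sum_{t\le T}\E\,p_t\le\frac{\ln2}{T}\Big(\frac1{\sqrt g}+\sqrt{\frac{mP}{J}}\Big)^2 .
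\]
\end{proposition}

\begin{proof}
Condition on the past and on the builder's coins. Let $p_{tj}$ and $q_{tj}$ be the probabilities that subtree $j$ is useful at $G_t$, under $\cS(G_t)$ and $\cS(F_{k(t)})$ respectively. Both laws are products over the rows, so their KL divergence is a sum over the cells. In each cell it dominates the squared Hellinger distance, and hence $(\sqrt{p_{tj}}-\sqrt{q_{tj}})^2$. Since $L(F_0)=\ln2$ and $L\ge0$, Lemma \ref{budget} gives
\[
\E\sum_{t,j}\big(\sqrt{p_{tj}}-\sqrt{q_{tj}}\big)^2\le mP\ln2 .
\]
At most $J\ln2/g$ useful subtrees can arrive, so $\E\sum_{t,j}q_{tj}\le J\ln2/g$. Apply the triangle inequality in $L^2$ and divide by $JT$.
\end{proof}

\textbf{Analysis: Scalability.} The proposition says that the algorithm reaches models which fresh trees rarely improve. The corresponding serial bound is $\ln2/(gT)$. The two agree up to a factor $1+o(1)$ when $P=o(J/(mg))$. This gives a precise form to two conclusions of \cite{cheng}, that small subsamples and many leaves favour asynchrony.

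\subsubsection{General Case}
We now use the exponential loss and the update \eqref{update}. The remaining proofs are in the Appendix.

\begin{theorem}\label{upper}
Under every admissible schedule,
\begin{equation}\label{rate}
\E\,Z(F_T)\le\exp\Big(-\frac{T}{1/\pi+P/r}\Big)
\end{equation}
in each of the following cases.

(a) $b=\infty$, $r>0$, and for every $D$ we have $|\adv_D(W(S))|\ge\gamma$ with probability at least $\delta$ over $S\sim D^m$. Here
\[
\pi=\tfrac12\gamma^2e^{-(mr+\ln2)/\delta}.
\]

(b) $4\le b<\infty$, $r,s\in(0,1]$, and $W$ is $(m,\gamma)$-weak. Here
\[
\pi=\tfrac12\gamma^{1+1/s}e^{-(Km+1)r},\qquad K=\frac{b\,e^{s(b+3)}}{b-2}.
\]

Moreover, $\eps^*$ is at most half the right side of \eqref{rate}, taken in case (b) with $T=PR$.
\end{theorem}

The numbers $r$ and $s$ appear only in the analysis.

\textbf{Analysis: Convergence Speed.} In case (b) take $b=4$, $s=1$ and $r=1/(Km+1)$. Then expected loss $\eps$ is reached after
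\[
O\big((\gamma^{-2}+mP)\ln(1/\eps)\big)
\]
trees. The cost of asynchrony is added to the serial cost, and it does not involve $\gamma$. For constant $\delta$, case (a) with $r=1/m$ gives the same bound for an ordinary forest.

\subsection{Limits on Scalability}

The next theorem applies to all boosters. Put
\[
\beta(k,\lambda)=\exp\big(-k\ln\cosh\lambda-\lambda\sqrt k\big).
\]

\begin{theorem}\label{lower}
Let $\gamma\in(0,1)$. The following hold even for builders with values in $\{\pm1\}$.

(a) If $\gamma\le1/(m+1)$, then $\eps^*\ge\frac12(eP)^{-R/m}$.

(b) $\eps^*\ge\frac12\beta(PR,\operatorname{artanh}\gamma)$.

(c) Let $\tau=\gamma+3\sqrt{\ln(R+1)/m}$. If $\lambda>0$ satisfies
\begin{equation}\label{cond}
(1-\tau)\ln\cosh\lambda-2\tau\lambda\ge\frac{\ln(2PR)}{m},
\end{equation}
then $\eps^*\ge\frac14\beta(R,\lambda)$.
\end{theorem}

Part (b) is Freund's argument \cite{freund}, which we include for its constant.

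\textbf{General Conclusion.} Theorems \ref{upper} and \ref{lower} combine into our main result.

\begin{theorem}\label{main}
Let $\gamma\le1/2$ and $E^*=\ln\big(1/(2\eps^*)\big)$.

1. For an absolute constant $c_0>0$,
\[
E^*\ge c_0R\,\min\Big\{1,\frac{\ln(1+Pm\gamma^2)}{m}\Big\}.
\]
Also $E^*=O(1+Ra)$ whenever $a=\gamma^2+\ln(2PR)/m$ is at most $1/1600$.

2. If $Pm\gamma^2\to0$ and $PR\gamma^2\to\infty$, then
\[
E^*=(1+o(1))\,\frac{PR\gamma^2}{2}.
\]

3. If $P\le e^m$, the upper bound in \eqref{headline} holds with $C$ depending only on $\eta$. If $\gamma\le1/(m+1)$, the lower bound in \eqref{headline} holds.

4. If $P\le e^m$, $m\gamma^2+\ln(R/\gamma)=o(\ln P)$ and $R\ln P/m\to\infty$, then
\[
E^*=(1+o(1))\,\frac{R\ln P}{m}.
\]

Each lower bound on $E^*$ is attained by asynch-RB. It also holds for $-\ln\E Z(F_{PR})$ under every admissible schedule.
\end{theorem}

Below $1/(m\gamma^2)$ workers the speedup is linear. Far above that number it is logarithmic. In the ranges of items 2 and 4, barriers cannot improve even the leading constant. Simulating the learners of \cite{karbasi,lyu,dacunha} by uniform convergence takes $m=\Theta(d/\gamma^2)$, and then the linear range is empty.

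\section{Conclusion}

The subsample size governs the parallel complexity of black-box boosting, and one extra line search makes synchronization unnecessary.

Some questions remain. We do not determine the exact exponent between the two ranges of Theorem \ref{main}, where our bounds can differ by a logarithmic factor, or for $P>e^m$. The lower bounds use specially designed builders, so a particular tree learner may scale better. The upper bounds need the retraction step and an admissible schedule, and they do not count the server's time.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Extra Lemma: The Gate}

A builder satisfying \eqref{weak} may earn its advantage on rare subsamples, and a KL bound alone does not transfer rare events. The gate turns the KL bound into a moment bound with almost the same constant.

\begin{lemma}\label{gate}
In case (b) of Theorem \ref{upper}, if $\Delta_t\le1$, then
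\[
\E_t\,\alpha_t^2\ge\gamma^{1+1/s}e^{-(Km+1)\Delta_t}.
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_t$, $D=D_{F_{k(t)}}$, $D'=D_{G_t}$ and $f=G_t-F_{k(t)}$. Let
\[
u_i=\frac{D'(i)}{D(i)}=e^{\Delta-y_if_i},\qquad A=\{i:|f_i|\le b\}.
\]
Put $\psi(u)=u\ln u-u+1\ge0$. By Lemma \ref{budget}, $\E_D\psi(u)=\KL(D'\|D)\le\Delta$.

\emph{Step 1: the gate keeps most of the mass.} Outside $A$, either $u\ge e^b$ or $u\le e^{1-b}\le b^{-2}$. In the first case $\psi(u)\ge(b-1)u\ge1$. In the second, $\psi(u)\ge1-be^{1-b}\ge1-1/b$. In both cases
\begin{equation}\label{off}
\psi(u)\ge\max\{(b-1)u,\ 1-1/b\}.
\end{equation}
Hence $\mu=D'(A)$ satisfies
\[
\mu\ge1-\frac{\Delta}{b-1}\ge\frac{b-2}{b-1}\ge\frac23 .
\]

\emph{Step 2: conditioning costs little divergence.} Let $D''=D'(\cdot\,|A)$. Its density with respect to $D$ is $v=u\mathbf 1_A/\mu\le e^{b+2}$. Since $\psi(0)=1$, \eqref{off} gives
\[
\mu\,\E_D\psi(v)+\psi(\mu)=\E_D\psi(u\mathbf 1_A)\le\frac{b\Delta}{b-1}.
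\]
Therefore $\E_D\psi(v)\le b\Delta/(b-2)$.

\emph{Step 3: a moment bound.} Both $z^{1+s}-1-(1+s)(z-1)$ and $\psi(z)$ vanish at $z=1$ together with their first derivatives. On $(0,e^{b+2}]$ their second derivatives satisfy
\[
s(1+s)z^{s-1}\le s\,e^{s(b+3)}\,\psi''(z).
\]
The functions are then ordered in the same way on $[0,e^{b+2}]$. Since $\E_Dv=1$,
\[
\E_Dv^{1+s}\le1+sK\Delta\le e^{sK\Delta}.
\]

\emph{Step 4: change of measure.} Let $S=(i_1,\dots,i_m)\sim D^m$ be the subsample behind $h_t$. Put $\Lambda=\prod_jv_{i_j}$ and $X=|\adv_{D''}(h_t)|\le1$. Apply \eqref{weak} to $D''$, and then H\"older's inequality:
\[
\gamma\le\E_t[\Lambda X]\le(\E_t\Lambda^{1+s})^{\frac1{1+s}}\,(\E_tX^{1+1/s})^{\frac s{1+s}}.
\]
By Step 3, $\E_t\Lambda^{1+s}\le e^{sKm\Delta}$. As $1+1/s\ge2$, we get $\E_tX^2\ge\gamma^{1+1/s}e^{-Km\Delta}$. Finally $|\alpha_t|=\mu X$, and $\mu^2\ge(1-\Delta/3)^2\ge e^{-\Delta}$.
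\end{proof}

\subsection{Proof of Theorem \ref{upper}}

\subsubsection{Timely trees}
Call arrival $t$ \emph{timely} if $\Delta_t\le r$. This is decided before $h_t$ is seen. We claim that a timely arrival has $\E_t\alpha_t^2/2\ge\pi$.

In case (b) this is Lemma \ref{gate}. In case (a), consider the event that the tree has absolute advantage at least $\gamma$ under $D_{G_t}$. Let $p\ge\delta$ and $q$ be its probabilities under $\cS(G_t)$ and $\cS(F_{k(t)})$. By \eqref{kl} and data processing,
\[
mr\ge\KL(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\ge\delta\ln(1/q)-\ln2 .
\]
The claim follows from $\E_t\alpha_t^2\ge q\gamma^2$.

\subsubsection{The training loss}
Let $N_t$ count the timely arrivals up to time $t$. By the claim and \eqref{step}, $M_t=Z(F_t)e^{\pi N_t}$ is a supermartingale with $M_0=1$. Every other arrival has $\Delta_t>r$, so \eqref{sum} gives
\[
Z(F_T)\le e^{-(T-N_T)r/P}.
\]
Let $\zeta=(1/\pi+P/r)^{-1}$ and $\theta=\zeta/\pi\in(0,1)$. Then $\theta\pi=(1-\theta)r/P=\zeta$, and
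\[
Z(F_T)=Z(F_T)^\theta Z(F_T)^{1-\theta}\le M_T^\theta\,e^{-\zeta T}.
\]
Jensen's inequality gives $\E M_T^\theta\le1$. This proves \eqref{rate}.

\subsubsection{The test error}
Let the workers finish in cyclic order, so that $k(t)=\max\{t-P,0\}$. With $T=PR$ this is a booster with $R$ rounds. Let it output $\operatorname{sign}(F_T-\vartheta)$, where $\vartheta$ is independent and $\Pr(\vartheta\le z)=1/(1+e^{-2z})$. This classifier errs on $(x,y)$ with probability
\[
\frac1{1+e^{2yF_T(x)}}\le\tfrac12e^{-yF_T(x)}.
\]
Its expected training error is therefore at most $\frac12\E Z(F_T)$.

Fix the builder's coins and a sequence of $mT$ training indices. The examples at these indices determine $h_1,\dots,h_T$. The output then lies in a family with $2T+1$ real parameters: the retraction coefficients, the $\alpha_t$, and $\vartheta$. Each member is evaluated from $(h_t(x))_{t\le T}$ by $O(T)$ arithmetic operations and comparisons. A family with $k$ real parameters that is evaluated by $k'$ such operations has VC dimension $O(kk')$ \cite{gj}. Here this is $O(T^2)$.

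Apply the VC uniform convergence bound to the remaining examples, and take a union bound over the $n^{mT}$ index sequences. The expected test error exceeds the expected training error by
\[
O\Big(\sqrt{(T^2+mT)\ln n/n}\Big),
\]
uniformly over tasks. Letting $n\to\infty$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{lower}}

Fix a booster with sample size $n$. Let $\cX=\{1,\dots,N\}$ carry the uniform distribution, and let $c$ be uniformly random. We bound the error averaged over a random task, so some fixed task is at least as hard. We then let $N\to\infty$, which makes the training points negligible.

For $V\subseteq\cX$, let $h_V$ equal $c$ on $V$ and a single fresh random sign outside $V$. Its expected advantage under $D$ is $D(V)$.

\subsubsection{Part (a)}
Order $\cX$ uniformly at random. For a list $S$, let $V(S)$ contain the points of $S$. If $S$ has no repeated point, let $V(S)$ also contain every point that precedes all points of $S$. The builder returns $h_{V(S)}$.

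Among any $m+1$ points, at least one belongs to the set $V$ of the other $m$. If there is a repeated point, it has this property. Otherwise the first point in the order has it. By exchangeability, $\E D(V(S))\ge1/(m+1)$ for every $D$ and every order. So the builder is $(m,\gamma)$-weak.

We give the booster extra information. After it fixes the queries of a round, we reveal further points of the order, one at a time and with their labels. We stop as soon as every repeat-free query contains a revealed point. The answers can be computed from this information, the training set and fresh signs. Given everything revealed, the hidden points are in uniformly random order, and those outside the training set have uniformly random labels.

Suppose that $H$ points are hidden before a round and $H'$ after it. For $1\le j\le H$, the event $H'<j$ requires a repeat-free query to lie within the last $j$ points of the order. For one query this has probability at most $(j/H)^m$. Hence, conditionally on the past,
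\begin{align*}
\E H'&\ge\sum_{j=1}^H\big(1-P(j/H)^m\big)_+\\
&\ge H\int_0^1(1-Pz^m)_+\,dz-1 .
\end{align*}
The integral equals $\frac m{m+1}P^{-1/m}\ge(eP)^{-1/m}$. After $R$ rounds, at least $(eP)^{-R/m}N-R-n$ points are hidden and outside the training set, in expectation. The booster errs on each with probability $1/2$.

\subsubsection{Part (b)}
Suppose that a uniform sign is to be guessed from $k$ conditionally independent $\pm1$ copies, each with correlation $\tanh\lambda$. A copy is right with probability $e^\lambda/(2\cosh\lambda)$. For independent uniform signs $\sigma_i$, the Bayes error is therefore
\begin{equation}\label{coin}
\tfrac12(\cosh\lambda)^{-k}\,\E\,e^{-\lambda|\sigma_1+\dots+\sigma_k|}\ge\tfrac12\beta(k,\lambda),
\end{equation}
by Jensen's inequality.

Let the builder ignore its input and return a fresh $h$ whose values $c(x)h(x)$ are independent signs with mean $\gamma$. It is $(m,\gamma)$-weak. At a point outside the training set, the booster sees at most $PR$ noisy copies of the label. Now apply \eqref{coin}.

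\subsubsection{Part (c)}
Condition \eqref{cond} forces $\tau<1$. For $i\le R$ let $\phi_i=c\,\xi_i$, where all $\xi_i(x)$ are independent signs with mean $\tanh\lambda$. Let $\phi_{R+1}=c$.

For $S=(x_1,\dots,x_m)$, let $\mathrm{rep}(S)$ be $m$ minus the number of distinct points. Let $\hat a_i$ be the empirical advantage of $\phi_i$ on $S$. If $\mathrm{rep}(S)\ge\tau m$, the builder returns $h_V$ with $V=\{x_1,\dots,x_m\}$. Otherwise it returns the first $\phi_i$ with $\hat a_i\ge\tau$.

\emph{The builder is weak.} Fix $c$, the $\phi_i$ and $D$, and draw $S\sim D^m$. Put
\begin{align*}
\Gamma&=\max_{i\le R+1}\big(\hat a_i-\adv_D(\phi_i)\big)\ge0,\\
Y&=\mathrm{rep}(S)-\sum_{j\le m}D(\{x_1,\dots,x_{j-1}\}).
\end{align*}
Hoeffding's lemma gives $\E\Gamma\le\sqrt{2\ln(R+1)/m}$. The variable $Y$ is a sum of $m$ martingale differences of variance at most $1/4$, so $\E|Y|\le\sqrt m/2$.

In the first branch, the expected advantage given $S$ is $D(V)\ge\tau-|Y|/m$. In the second, the advantage is at least $\tau-\Gamma$. The mean advantage is thus at least $\tau-\E\Gamma-\E|Y|/m\ge\gamma$.

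\emph{One new tree per round.} Consider a truncated game in which, during round $i$, every answer $\phi_j$ with $j>i$ is replaced by $\phi_i$. Say that it \emph{fails} if some query of some round $i$ has $\mathrm{rep}(S)<\tau m$ and $\hat a_i<\tau$. Unless it fails, it coincides with the real game.

In the truncated game the queries of round $i$ are independent of $\xi_i$. A failing query has more than $(1-\tau)m$ distinct points, and $\xi_i$ sums to less than $2\tau m$ over them. Since $\E e^{-\lambda\xi_i(x)}=1/\cosh\lambda$, a given query fails with probability at most
\[
e^{2\lambda\tau m}(\cosh\lambda)^{-(1-\tau)m}\le\frac1{2PR}.
\]
So the game fails with probability at most $1/2$. Only the values of $\xi_i$ on training points were used. The bound therefore holds conditionally on the training set, on $c$, and on all values of the $\xi_i$ at other points.

\emph{The error.} The truncated game and its failure event are functions of the labelled training set, of $\phi_1,\dots,\phi_R$, and of independent coins. Given all these, the posterior of $c(x)$ at a non-training point depends only on $\phi_1(x),\dots,\phi_R(x)$. Given those $R$ values, the game avoids failure with probability at least $1/2$. So the real booster errs at $x$ with probability at least half the Bayes error \eqref{coin} for $k=R$. \hfill$\square$

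\subsection{Proof of Theorem \ref{main}}

By Theorem \ref{upper}(b), both $E^*$ and $-\ln\E Z(F_{PR})$ are at least $PR/(1/\pi+P/r)$.

For items 1 and 2 put $z=Pm\gamma^2$, and take $b=4$ and $s=1$. Let $K'=K+1$, an absolute constant. For $0<\kappa\le m$, the choice $r=\kappa/(K'm)$ gives
\begin{equation}\label{denom}
\frac1\pi+\frac Pr\le Pm\Big(\frac{2e^\kappa}{z}+\frac{K'}{\kappa}\Big).
\end{equation}

\emph{Item 1.} Take $\kappa=\min\{m,\frac12\ln(1+z)\}$. Since $\ln(1+z)\le z/\sqrt{1+z}$, we have $2e^\kappa/z\le1/\kappa$. Hence $E^*\ge R\kappa/((K'+1)m)$.

For the second claim, apply Theorem \ref{lower}(c) with $\lambda=40\sqrt a\le1$. Then $\tau\le4\sqrt a\le0.1$ and $\ln\cosh\lambda\ge0.4\lambda^2$. The left side of \eqref{cond} is at least $576a-320a\ge a$. Thus $E^*\le R\lambda^2/2+\lambda\sqrt R+\ln2=O(1+Ra)$.

\emph{Item 2.} With $\kappa=\sqrt z$, the right side of \eqref{denom} is
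\[
\gamma^{-2}\big(2e^{\sqrt z}+K'\sqrt z\big)=(2+o(1))\gamma^{-2}.
\]
Conversely, $z\to0$ implies $\gamma\to0$, so $\lambda=\operatorname{artanh}\gamma=(1+o(1))\gamma$. Theorem \ref{lower}(b) gives
\[
E^*\le PR\lambda^2/2+\lambda\sqrt{PR}=(1+o(1))PR\gamma^2/2 .
\]

\emph{Item 3.} The lower bound is Theorem \ref{lower}(a). For the upper bound, choose $b$ large and then $s$ small, so that $K\le1+\eta/2$. Choose $C$ such that $2e\,\gamma^{C-1-1/s}\le\eta/2$ for all $\gamma\le1/2$.

If $\gamma^CP\le1$, the claim follows from $\eps^*\le1/2$. Otherwise let $r=\ln(\gamma^CP)/(Km)$, which lies in $(0,1]$ because $P\le e^m$. Then
\[
\frac1\pi=2e^r\gamma^{C-1-1/s}P\le\frac{\eta P}{2r}.
\]
Consequently
\[
E^*\ge\frac{R\ln(\gamma^CP)}{(1+\eta/2)^2\,m}\ge(1-\eta)\frac{R\ln(\gamma^CP)}{m}.
\]

\emph{Item 4.} Put $a=\ln P/m\le1$ and fix $\eta\in(0,1)$. Since $\ln(1/\gamma)=o(\ln P)$, item 3 gives $E^*\ge(1-\eta-o(1))Ra$.

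Conversely, choose $\lambda$ with $\ln\cosh\lambda=(1+\eta)a$, so that $\lambda=O(\sqrt a)$. The hypotheses give $\tau=o(\sqrt a)$ and $\ln(2PR)/m=(1+o(1))a$. So \eqref{cond} eventually holds, and
\[
E^*\le(1+\eta)Ra+O(\sqrt{Ra})+\ln2 .
\]
Since $Ra\to\infty$ and $\eta$ is arbitrary, the result follows. \hfill$\square$

\end{document}
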